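# A Single Optimal Decomposition for Distributed Computing with Independent Files and Small Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master evaluates a function $F$ of $n$ files by sending whole files to $N$ workers, each of which replies once. Maheri, Namboodiri and Elia showed, for a broad range of $N$, that a dense decomposition of $F$ into subfunctions of $d$ files costs on the order of $n/N^{1/d}$ files per worker. Their converse leaves open whether a sparse decomposition of higher degree can be much cheaper.

We prove that, for independent files, decompositions can be intersected. Suppose that $F$ has an exact decomposition of degree $d$ with $K_0$ output bits in total. Then, for every $K$ and $\varepsilon$, a single decomposition of degree at most $d$ runs on every placement that supports some exact $K$-bit decomposition of any degree. It errs with probability at most $\varepsilon$ and has at most $dK_0(n^{3d}K/\varepsilon^2)^{d-1}$ output bits, whatever the file size. For $K_0\le K$, the dependence $K_0K^{d-1}$ is optimal. Hence the converse $n/N^{1/d}$ extends to all degrees whenever the approximate degree-$d$ decompositions of this length are dense. Independence and positive error are both needed: without either one, an explicit function gains a factor of order $N^{1-1/d}$ by passing from degree $d$ to degree $d+1$.

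## I. Introduction

A distributed computation is designed in two steps. The desired function is first decomposed into subfunctions, and these are then allocated to workers together with their input files. The second step is a hypergraph edge partitioning problem, for which sharp scaling laws are known [1], [2]. This paper asks how much the first step can change those laws.

*The cost of a decomposition and the cost of a function.* Let $\mathbf A_{n,d}$ be the set of $d$-subsets of $[n]$. Suppose that the subfunctions are indexed by a set $\mathbf X\subseteq\mathbf A_{n,d}$ of density $\varphi$. Maheri, Namboodiri and Elia [1] proved that the optimal number of files per worker satisfies

$$\frac{\varphi^{1/d}n}{N^{1/d}}\le\pi^\star_{\mathbf X}\le\frac{4en}{N^{1/d}}.\tag{1}$$

Their interweaved-cliques (IC) design attains the upper bound for $d\le n/32$ and $N\le(0.9\sqrt{n/d})^d$, and it stores every $d$-subset at some worker.

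They then optimize over a collection of decompositions of the same function. If all of these are dense, the smallest degree determines the scaling [1, Cor. 4]. This hypothesis cannot hold for the collection of all decompositions, because adding dummy inputs produces sparse decompositions of higher degree. On that collection, their lower bound is only $O(d\log n)$ (see Section V). One therefore needs to know whether a sparse decomposition can be better in substance, by never bringing together files that every low-degree decomposition brings together.

*Connection to communication complexity.* A decomposition is a simultaneous-message protocol whose players have overlapping inputs [3], [4]. For a particular function, number-on-the-forehead bounds [5] can show that a particular set of files must meet at some worker. We prove that, for independent files, such sets are the only obstruction, up to a small error and polynomially longer replies. If each of many sets is avoided by some decomposition, then one decomposition avoids them all.

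### A. Brief Summary of Main Results

We call the total number of bits output by the subfunctions the *length* of a decomposition. Some bound on the length is necessary, since otherwise the workers could simply return the files.

- For independent files, Theorem 1 intersects any collection of short decompositions with a given one of degree $d$. The price is a small error and a length of order $K_0K^{d-1}$, for fixed $n$, $d$ and $\varepsilon$.
- Corollary 1 extends the converse in (1) to all degrees. Its hypothesis concerns only approximate decompositions of degree at most $d$.
- Corollary 2 treats a fixed number of long independent files, with a fixed output alphabet, subpolynomial length and vanishing error. There, the optimal cost of every function is exactly the partitioning cost of one hypergraph, which we identify.
- Theorem 2 shows that the order $K_0K^{d-1}$ cannot be lowered.
- Theorem 3 shows that, for exact computation or correlated files, the smallest degree can be the wrong choice by a factor of order $N^{1-1/d}$.

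*A basic example.* Let $W_3$ be a $k\times k$ binary table, let $W_1$ and $W_2$ be a row index and a column index, and let $F$ be the selected entry. One decomposition returns the selected row from files $\{1,3\}$ and the column index from file $\{2\}$. Another uses $\{2,3\}$ and $\{1\}$ in the same way. Each has length about $k$, and no pair of files is needed by both.

Theorem 1 thus promises a decomposition into single files. Our design obtains it by running the row subfunction on the real table with fixed reference indices, and on fixed reference tables with the real index. The first runs reveal most of the table, and the second identify the row. The length becomes of order $k^2$, which is unavoidable.

### B. Paper Organization and Notation

Section II gives the model and Section III the results. Section IV describes the design behind Theorem 1. Section V compares with earlier work, and Section VI concludes. The remaining proofs are in the appendices.

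*Notation.* We write $W=(W_1,\dots,W_n)$ for the library and $W_T=(W_i)_{i\in T}$. Entropy $H$ and mutual information $I$ are measured in bits. A family of sets is *down-closed* if it contains all subsets of its members.

## II. Problem Statement and Setup

The files are random and take values in finite sets. They are *independent* if they are mutually independent, with arbitrary marginals.

**Definition 1.** A *decomposition* of $F$ consists of a family $\mathbf X$ of nonempty subsets of $[n]$, a subfunction $\zeta_T(W_T)\in\{0,1\}^{\ell_T}$ for each $T\in\mathbf X$, and a combiner $\Psi$. Its *output* is

$$G(W)=\Psi\big((\zeta_T(W_T))_{T\in\mathbf X}\big).$$

Its *degree* is $\max_T|T|$, its *length* is $\sum_T\ell_T$, and its *error* is $\Pr[G(W)\ne F(W)]$. It is *exact* if $G=F$ on every library.

We refer to a decomposition by its family $\mathbf X$. The decompositions of [1] are the exact ones whose members all have the same size.

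The *closure* $\overline{\mathbf X}$ consists of the empty set and all subsets of members of $\mathbf X$. The *core* of a collection of decompositions is the intersection of their closures.

A *placement* gives worker $b\in[N]$ the files indexed by a set $\mathcal I_b\subseteq[n]$. It *serves* $\mathbf X$ if every member of $\mathbf X$ lies in some $\mathcal I_b$. As in [1], $\pi^\star_{\mathbf X}$ is the minimum of $\max_b|\mathcal I_b|$ over the placements that serve $\mathbf X$. We define

$$\pi_F^{\star\star}(K,\varepsilon)=\min\{\pi^\star_{\mathbf X}:\ \mathbf X\text{ decomposes }F\text{ with length}\le K\text{ and error}\le\varepsilon\},$$

with $\min\emptyset=\infty$. We write $\pi_{F,d}^{\star\star}(K,\varepsilon)$ for the same minimum over degrees at most $d$.

Any scheme in which each worker returns a function of its files is itself a decomposition, with members $\mathcal I_b$. Thus $\pi_F^{\star\star}$ is the optimum over all one-round schemes that place whole files.

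**Definition 2.** Let the files be independent, let $U\subseteq[n]$ be nonempty, and let $L\ge1$ be an integer. For each $i\in U$, draw independent copies $V_i^1,\dots,V_i^L$ of $W_i$. For $a\in[L]^U$, let $W^a$ be the library obtained from $W$ by replacing $W_i$ with $V_i^{a_i}$ for all $i\in U$. The *box entropy* of a function $G$ is

$$h(G;U,L)=L^{-|U|}\,H\big((G(W^a))_{a\in[L]^U}\big).$$

## III. Main Results

**Theorem 1.** *Let the files be independent. Let $\mathbf X_0$ be a decomposition of $F$ with degree at most $d$, length at most $K_0$ and error at most $\varepsilon_0$. Let $\mathcal X$ be any collection of decompositions of $F$, of arbitrary degrees, each with length at most $K$ and error at most $\varepsilon_1$, where $K\ge1$.*

*Then, for every $\varepsilon\in(0,1)$, $F$ has a decomposition $\mathbf X^\circ$ whose members all lie in the core of $\{\mathbf X_0\}\cup\mathcal X$. Its error is at most $\varepsilon_0+2n^d\varepsilon_1+\varepsilon$, and its length is at most*

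$$K^+=dK_0\left(\frac{n^{3d}K}{\varepsilon^2}\right)^{d-1}.\tag{2}$$

*In particular, $\mathbf X^\circ$ has degree at most $d$ and is served by every placement that serves some member of $\mathcal X$.*

*Proof.* The design is given in Section IV and rests on Lemmas 1 and 2. ∎

**Remark 1.** The bounds depend neither on the file size nor on the size of $\mathcal X$. We may take $\mathcal X$ to consist of all exact decompositions of length at most $K$. The single decomposition $\mathbf X^\circ$ then satisfies $\pi^\star_{\mathbf X^\circ}\le\pi_F^{\star\star}(K,0)$ for every $N$.

The first corollary gives the converse over all degrees.

**Corollary 1.** *Let the files be independent, and let $F$ have an exact decomposition of degree at most $d$ and length at most $K_0$. For all $N$, $K\ge1$, $\varepsilon_1\ge0$ and $\varepsilon\in(0,1)$,*

$$\pi^{\star\star}_{F,d}(K^+,\,2\varepsilon_1+\varepsilon)\le\pi^{\star\star}_F(K,\varepsilon_1).\tag{3}$$

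*Suppose in addition that every decomposition with degree at most $d$, length at most $K^+$ and error at most $2\varepsilon_1+\varepsilon$ has at least $\varphi\binom nd$ members of size $d$. Then*

$$\pi^{\star\star}_F(K,\varepsilon_1)\ge\frac{\varphi^{1/d}n}{N^{1/d}}.\tag{4}$$

*Proof.* Let $\mathbf X$ attain $\pi^{\star\star}_F(K,\varepsilon_1)$, and let $G$ be its output. As decompositions of $G$, $\mathbf X$ is exact and the given degree-$d$ decomposition has error at most $\varepsilon_1$. Apply Theorem 1 to $G$ with $\mathcal X=\{\mathbf X\}$. The resulting $\mathbf X^\circ$ has error at most $\varepsilon_1+\varepsilon$ for $G$, and hence at most $2\varepsilon_1+\varepsilon$ for $F$. This proves (3).

For (4) we use the count from [1]. If a placement with at most $\pi\le n$ files per worker serves $\mathbf X^\circ$, then

$$\varphi\binom nd\le N\binom\pi d\le N\Big(\frac\pi n\Big)^d\binom nd.\qquad∎$$

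Under these hypotheses, with $K\ge K_0$ and in the range of (1), the IC design is therefore within a factor $4e\varphi^{-1/d}$ of the best scheme of any degree.

For long files, the answer is exact. Fix $n$ and a finite set $\mathcal Y$. For each $B$, let $F_B$ be a $\mathcal Y$-valued function of $n$ independent files of $B$ bits. We use the following two notions, both as $B\to\infty$.

- A family $\mathbf X$ is *admissible* if the $F_B$ have decompositions on $\mathbf X$ with length at most $B^{o(1)}$ and error tending to $0$.
- A nonempty set $U$ is *inessential* if $h(F_B;U,L_B)\to0$ for some sequence $L_B=B^{o(1)}$.

Let $\mathbf X_F$ be the family of nonempty sets that are not inessential.

**Corollary 2.** *In this regime, $\mathbf X$ is admissible if and only if $\mathbf X_F\subseteq\overline{\mathbf X}$. Hence, for every $N$, the minimum of $\pi^\star_{\mathbf X}$ over admissible families equals $\pi^\star_{\mathbf X_F}$. Moreover, every family of nonempty subsets of $[n]$ has the same closure as $\mathbf X_F$ for some Boolean functions $F_B$ of uniform files.*

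*Proof.* See Appendix B-B. ∎

The next theorem shows that (2) has the right order in $K_0$ and $K$.

**Theorem 2.** *Let $d\ge2$, and let $K_0,K\ge4$ be powers of two. There is a Boolean function of $d+1$ independent uniform files that has $d$ exact decompositions of degree $d$ with the following properties. One has length at most $K_0$, and the others have length at most $K$. Every decomposition with members in their core and error at most $1/4$ has length at least*

$$\frac{K_0K^{d-1}}{6\cdot2^d}.$$

*Proof.* See Appendix B-C. ∎

Finally, neither the error nor the independence can be removed from Theorem 1 or Corollary 1.

**Theorem 3.** *Let $2\le d<D\le n$ and $m\ge1$. There are an explicit Boolean function $F$ of $n$ files of $(n+D)m$ bits, and a distribution $\mu$ with correlated files, such that:*

*(a) $F$ has an exact decomposition on $\mathbf A_{n,d}$ of length $2\binom nd$.*

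*(b) $F$ has an exact decomposition $\mathbf X$ of degree $D$ and length at most $nD+1$, with $\pi^\star_{\mathbf X}\le\lceil n/N\rceil+D$ for every $N$.*

*(c) Let $\mathbf X$ be a decomposition of degree less than $D$ and length less than $m/4^{dD-1}-1$. If it is exact, or merely has error at most $1/4$ under $\mu$, then $\mathbf A_{n,d}\subseteq\overline{\mathbf X}$, and so $\pi^\star_{\mathbf X}\ge n/N^{1/d}$.*

*Proof.* See Appendix B-D. ∎

**Remark 2.** The lengths in (a) and (b) do not depend on $m$, while the threshold in (c) grows linearly with the file size. For $N\le n/(D+1)$, the costs in (b) and (c) differ by a factor of at least $N^{1-1/d}/2$, already when $D=d+1$. In the range of (1), no exact example that depends on all its files has a factor above $4eN^{1-1/d}$, because storing every file costs at least $n/N$.

## IV. Achievable Scheme: The Reference-File Design

The design keeps the subfunctions of $\mathbf X_0$ and runs them with some inputs replaced by fixed reference files. The other decompositions enter only through the analysis. The files are independent throughout this section.

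### A. Probes

For each $i\in[n]$, draw *reference files* $Z_{i,1},\dots,Z_{i,P}$ with the law of $W_i$, independently of each other and of $W$. Denote them collectively by $Z$.

A *probe* is a pair $(T,j)$ with $T\in\mathbf X_0$ and $j\in\{0,1,\dots,P\}^T$. Its *value* is $\zeta_T$ evaluated with $W_i$ in position $i$ when $j_i=0$, and with $Z_{i,j_i}$ otherwise. Its *support* is $\{i\in T:j_i=0\}$, the set of real files that it reads.

For a down-closed family $\Delta$, let $e(\Delta,P)$ be the least error probability with which $F(W)$ can be guessed from $Z$ and the values of all probes with support in $\Delta$. Randomized guessing does not lower this minimum. Since $\Psi$ is one possible guessing rule,

$$e(\overline{\mathbf X}_0,0)\le\varepsilon_0.\tag{5}$$

Conversely, probes give a decomposition. Fix a value of $Z$ for which the conditional error is at most $e(\Delta,P)$. Probes with empty support become constants. The probes with a given nonempty support together form one subfunction of those files, into which the references are built. Each $T$ has at most $|T|(P+1)^{|T|-1}$ probes with nonempty support. We thus obtain a decomposition with members in $\Delta$ and with

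$$\text{error}\le e(\Delta,P),\qquad\text{length}\le dK_0(P+1)^{d-1}.\tag{6}$$

### B. Removing One Set

The first lemma says that a set avoided by a short decomposition has small box entropy.

**Lemma 1.** *Let $G$ be the output of a decomposition $\mathbf X$ of length at most $K$. If $U\notin\overline{\mathbf X}$, then $h(G;U,L)\le K/L$ for every $L$.*

*Proof.* See Appendix A-A. ∎

The second says that a set with small box entropy can be exchanged for more references.

**Lemma 2.** *Let $U$ be a nonempty maximal member of a down-closed family $\Delta$. For every function $G$ of the library, and all $P\ge0$ and $L\ge1$,*

$$e(\Delta\setminus\{U\},\,P+L-1)\le e(\Delta,P)+2\Pr[G(W)\ne F(W)]+\sqrt{h(G;U,L)/2}.$$

*Proof.* See Appendix A-B. ∎

The loss in Lemma 2 does not depend on $P$. The number of references therefore grows additively over successive removals, even though the list of probes becomes long. This is what yields the optimal exponent in (2).

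### C. Extension from One Set to the Core

We now prove Theorem 1. Let $\Gamma$ be the core, and set $L=\lfloor n^{2d}K/\varepsilon^2\rfloor$. Then $L\ge n^{2d}K/(2\varepsilon^2)$, so

$$\sqrt{K/(2L)}\le\varepsilon/n^d.$$

List the members of $\overline{\mathbf X}_0\setminus\Gamma$ as $U_1,\dots,U_r$ in order of non-increasing size. They are nonempty and have size at most $d$, so $r\le n^d$. Remove them from $\overline{\mathbf X}_0$ in this order. Since $\Gamma$ is down-closed, all strict supersets of $U_j$ in $\overline{\mathbf X}_0$ lie outside $\Gamma$ and precede $U_j$. Hence $U_j$ is maximal when it is removed.

For each $j$, the closure of some member of $\mathcal X$ omits $U_j$. Apply Lemmas 1 and 2 with $G$ equal to the output of that member. Starting from (5), we get

$$e\big(\Gamma,r(L-1)\big)\le\varepsilon_0+r\Big(2\varepsilon_1+\frac{\varepsilon}{n^d}\Big)\le\varepsilon_0+2n^d\varepsilon_1+\varepsilon.$$

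Finally, $r(L-1)+1\le n^dL\le n^{3d}K/\varepsilon^2$, and (6) gives the length bound (2). ∎

## V. Comparison

*The converse over several degrees.* The lower bound of [1, Cor. 3] is the minimum of $\varphi_i^{1/d_i}n/N^{1/d_i}$ over the decompositions under consideration, where $d_i$ and $\varphi_i$ are their degrees and densities. Take any decomposition of degree $d$ and pad its members with dummy files to size $D=\lceil d\ln n\rceil$, assuming $n\ge3$ and $D\le n$. The result has at most $n^d$ members. Since $\binom nD\ge(n/D)^D$, its term in the minimum is at most

$$Dn^{d/D}\le e\lceil d\ln n\rceil.$$

Over all decompositions, that bound is therefore at most logarithmic in $n$. Corollary 1 gives $\varphi^{1/d}n/N^{1/d}$ with no assumption on higher degrees. In exchange, it asks for density of the approximate degree-$d$ decompositions. Theorem 3 shows that density of the exact ones would not suffice.

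*Restricted combiners.* When the combiner is a sum, the existence of a minimal decomposition is classical. It can be obtained by fixing variables at reference values [9], and our probes extend that device to arbitrary combiners. Karam [13] studies an algebraic analogue, in which a tensor has bounded rank with respect to several families of partitions.

*Product distributions.* For players with disjoint inputs, Kremer, Nisan and Ron [6] relate one-way communication under product distributions to VC dimension. Bar-Yossef et al. [7] relate it to simultaneous messages. These are the closest precursors of Theorem 1, and they correspond to a core consisting of single files. For overlapping inputs, Chernikov and Towsner [8] prove qualitatively that relations of bounded higher-arity VC dimension can be approximated using relations on fewer variables. We know of no earlier intersection theorem for arbitrary overlap patterns and combiners with polynomial overhead.

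*Techniques.* Regularization by random reference vertices appears in Ishigami [10]. Using the chain rule to find a good set of variables to condition on is the pinning argument of Montanari [11] and of Raghavendra and Tan [12]. The additional step in Lemma 2 is to condition on all retained probes over the whole box. This keeps the next guess a function of probes, and it avoids paying for their entropy.

## VI. Conclusions

For independent files, small error and polynomially longer replies, optimizing over decompositions reduces to partitioning a single hypergraph. Raising the degree then gives no improvement in the number of files per worker. In the regime of Corollary 2, the hypergraph model of [1] describes exactly the one-round computations with whole files. For exact computation or correlated files, changing the decomposition can raise the partitioning gain from order $N^{1/d}$ to order $N$.

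The bound (2) is useful when the files are long compared with $K^+$. We have not optimized its dependence on $n$ and $\varepsilon$. We make no claim about the running time of the combiner, the balance of the computation load, coded placements or interactive schemes.

## Appendix A: Proof of Lemmas

### A. Proof of Lemma 1

Every $T\in\mathbf X$ omits an element of $U$. Hence $\zeta_T(W^a_T)$ depends on at most $|U|-1$ coordinates of $a$, and its values over the box are described by at most $\ell_TL^{|U|-1}$ bits. These values, over all $T$, determine every $G(W^a)$. The joint entropy of the $G(W^a)$ is therefore at most $KL^{|U|-1}$. ∎

### B. Proof of Lemma 2

Write $h=h(G;U,L)$ and $\eta=\Pr[G(W)\ne F(W)]$. Draw $P$ references per file, denoted $Z$. Independently, draw the libraries $W^a$, $a\in[L]^U$, of Definition 2. Because the files are independent, each pair $(W^a,Z)$ has the law of $(W,Z)$.

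Evaluate all probes with support in $\Delta$ on $(W^a,Z)$. Let $E^a$ list the values of those with support exactly $U$, and let $C^a$ list the others. Put $G^a=G(W^a)$. A star in place of $a$ denotes the whole array over $[L]^U$.

*Step 1: Choosing a position.* Order $[L]^U$ lexicographically and set

$$Q^a=\big(Z,\ C^*,\ (E^{a'})_{a'<a}\big).$$

By the chain rule,

$$\sum_aI(G^a;E^a\mid Q^a)\le\sum_aI(G^*;E^a\mid Q^a)=I(G^*;E^*\mid Z,C^*)\le H(G^*)=hL^{|U|}.$$

We can therefore fix a position $p$ with $I(G^p;E^p\mid Q^p)\le h$.

*Step 2: Guessing without $E^p$.* Let $\psi$ be a rule attaining $e(\Delta,P)$. Then $\psi(Z,C^p,E^p)$ differs from $G^p$ with probability at most $e(\Delta,P)+\eta$.

Using fresh randomness, draw $\widetilde E$ from the conditional law of $E^p$ given $Q^p$. The relative entropy of the law of $(G^p,Q^p,E^p)$ with respect to that of $(G^p,Q^p,\widetilde E)$ equals $I(G^p;E^p\mid Q^p)$. By Pinsker's inequality, these laws are within total variation distance $\sqrt{h/2}$. Since $Q^p$ contains $Z$ and $C^p$,

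$$\Pr[\psi(Z,C^p,\widetilde E)\ne G^p]\le e(\Delta,P)+\eta+\sqrt{h/2}.$$

Thus $F(W^p)$ can be guessed from $Q^p$ alone with error at most $e(\Delta,P)+2\eta+\sqrt{h/2}$.

*Step 3: Recognizing $Q^p$ as a list of probes.* Regard $W^p$ as the real library. For $i\in U$, regard the $L-1$ copies $V_i^l$ with $l\ne p_i$ as new references. Give each other file $L-1$ unused references. The library and the enlarged set of references have the joint law required in Section IV-A.

An old probe with support $R$, evaluated on $W^a$, is now a probe with support

$$R'=R\setminus\{i\in U:a_i\ne p_i\}.$$

Since $U$ is maximal, $\Delta\setminus\{U\}$ is down-closed. An entry of $C^*$ has $R\in\Delta\setminus\{U\}$, so $R'\in\Delta\setminus\{U\}$. An entry of $E^a$ with $a<p$ has $R=U$ and $a\ne p$, so $R'$ is a proper subset of $U$ and again lies in $\Delta\setminus\{U\}$.

Hence $Q^p$ is determined by the references and the probes with support in $\Delta\setminus\{U\}$. The guess of Step 2 therefore bounds $e(\Delta\setminus\{U\},P+L-1)$. ∎

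## Appendix B: Various Proofs

### A. A Bound for Generalized Inner Products

For $v_1,\dots,v_k\in\mathbb F_2^m$, let $\mathrm{GIP}(v_1,\dots,v_k)=\sum_{t=1}^m\prod_{j=1}^kv_j[t]\in\mathbb F_2$. The following bound is due to Babai, Nisan and Szegedy [5]. We recall the argument for the form that we need.

**Lemma 3.** *Let $v_1,\dots,v_k$ be independent and uniform. Let $f$ be the sum of $\mathrm{GIP}(v_1,\dots,v_k)$ and of $\mathbb F_2$-valued terms that each omit some $v_j$. Suppose that $f$ is guessed with error at most $1/4$ from messages of total length $K$, each of which omits some $v_j$. Then $K\ge m/4^{k-1}-1$.*

*Proof.* Let $g_1,\dots,g_k$ take values in $[-1,1]$, where $g_j$ does not depend on $v_j$. Apply the Cauchy–Schwarz inequality in $v_1,\dots,v_{k-1}$, and then average over $v_k$. With $v'_j$ an independent copy of $v_j$, this gives

$$\Big|\mathbb E\Big[(-1)^{\mathrm{GIP}}\prod_jg_j\Big]\Big|^{2^{k-1}}\le\Pr\Big[\prod_{j<k}(v_j+v_j')[t]=0\text{ for all }t\Big]=(1-2^{1-k})^m.$$

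The expectation is thus at most $e^{-m/4^{k-1}}$ in absolute value. For each of the $2^K$ message strings, the product of its indicator with $(-1)^{f-\mathrm{GIP}}$ has the form $\prod_jg_j$. The guess has correlation at least $1/2$ with $f$, so $1/2\le2^Ke^{-m/4^{k-1}}$. ∎

### B. Proof of Corollary 2

*Necessity.* Let $\mathbf X$ be admissible, with outputs $G_B$ and lengths $K_B$, and let $U\notin\overline{\mathbf X}$. Subadditivity of entropy and Lemma 1 give

$$h(F_B;U,L)\le K_B/L+H\big(F_B(W)\mid G_B(W)\big).$$

The last term tends to $0$ by Fano's inequality, because $\mathcal Y$ is fixed. Taking $L=\lceil(K_B+1)\log B\rceil$ shows that $U$ is inessential. Thus $\mathbf X_F\subseteq\overline{\mathbf X}$.

*Sufficiency.* If $U\subseteq U'$, the box for $U'$ is a union of $L^{|U'|-|U|}$ arrays, each distributed as the box for $U$. Hence $h(F_B;U',L)\le h(F_B;U,L)$, and supersets of inessential sets are inessential.

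Start from $\mathbf X_0=\{[n]\}$, with the single subfunction $F_B$. Remove the inessential sets in order of non-increasing size, applying Lemma 2 with $G=F_B$ and the sequence $L_B$ that belongs to each set. There are fewer than $2^n$ steps, so the total error tends to $0$ and $P+1=B^{o(1)}$. By (6) with $d=n$, the family $\mathbf X_F$ is admissible. If $\mathbf X_F\subseteq\overline{\mathbf X}$, assign each of its subfunctions to a member of $\mathbf X$ that contains its files. This shows that $\mathbf X$ is admissible.

*Every closure occurs.* Given a family, let $\mathbf M$ be the set of its maximal members, and put $F_B=\sum_{T\in\mathbf M}\mathrm{GIP}(W_T)$ on uniform files. Then $\mathbf M$ is admissible.

Suppose that a decomposition with error at most $1/4$ has a closure that omits some $T\in\mathbf M$. Fix the files outside $T$ so that the conditional error is at most $1/4$. Each subfunction, and each term of $F_B$ other than that of $T$, omits a file of $T$. By Lemma 3, the length is at least $B/4^{n-1}-1$. So the closure of every admissible family contains $\mathbf M$, and $\overline{\mathbf X}_F=\overline{\mathbf M}$. ∎

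### C. Proof of Theorem 2

Put $k_1=\dots=k_{d-1}=K/2$, $k_d=K_0/2$ and $B=k_1\cdots k_d$. Each file has $B$ uniform bits. For $i\le d$, the first $\log_2k_i$ bits of file $i$ give an index $p_i\in[k_i]$. File $d+1$ is a binary table $A$ of shape $k_1\times\dots\times k_d$. Let $F=A[p_1,\dots,p_d]$.

For $i\in[d]$, the $i$-th decomposition has two members. The member $[d+1]\setminus\{i\}$ returns the $k_i$ entries of $A$ selected by the other indices, and the member $\{i\}$ returns $p_i$. This decomposition is exact, has degree $d$, and has length $k_i+\log_2k_i\le2k_i$.

A set with at least two elements contains some $i\le d$, and it then lies outside the closure of the $i$-th decomposition. So the core contains only sets of size at most one.

Consider a decomposition with members in the core and error at most $1/4$. Let $Y$ be the message from file $d+1$, which is a function of $A$ alone. The other files are independent of $A$. Hence each entry $A[p]$ can be guessed from $Y$ with some error $\eta_p$, where the average of the $\eta_p$ is at most $1/4$. Let $h_2$ be the binary entropy function. By Fano's inequality and concavity,

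$$H(A\mid Y)\le\sum_ph_2(\eta_p)\le Bh_2(1/4)<\frac{5B}6.$$

The length is therefore at least $I(A;Y)>B/6=K_0K^{d-1}/(6\cdot2^d)$. ∎

### D. Proof of Theorem 3

*The function.* Let $c(i)\in[D]$ be the residue of $i$ modulo $D$. File $i$ consists of a *row* $r_i\in(\mathbb F_2^m)^D$ and a *column* $s_i\in(\mathbb F_2^m)^n$. It *agrees* with an $n\times D$ matrix $(a_{i,l})$ of vectors in $\mathbb F_2^m$ if $r_i$ is row $i$ of the matrix and $s_i$ is column $c(i)$. A set of files is *consistent* if they all agree with one matrix.

For $S\in\mathbf A_{n,d}$, let $g_S$ be the GIP of the $dD$ vectors in the rows $r_i$, $i\in S$. Define

$$F=\begin{cases}\sum_{S\in\mathbf A_{n,d}}g_S\pmod 2&\text{if the library is consistent,}\\0&\text{otherwise.}\end{cases}$$

Let $\mu$ be the law of the library that agrees with a uniformly random matrix.

The library is consistent as soon as all pairs $\{i,j\}$ with $1\le j-i\le D$ are consistent. Indeed, the pairs $\{i,i+D\}$ force files with the same residue to carry the same column, and these columns define a matrix. Every $i$ lies in a window of $D$ consecutive files, which contains all residues. The pairs in that window force $r_i$ to be row $i$ of the matrix.

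*Proof of (a).* Each $S\in\mathbf A_{n,d}$ returns $g_S$, together with one bit stating whether its files are consistent. Since $d\ge2$, these bits decide whether the library is consistent, and so they determine $F$.

*Proof of (b).* Each pair with $1\le j-i\le D$ returns its consistency bit. The set $[D]$ forms a matrix from its $D$ columns and returns $\sum_Sg_S$, computed from the rows of that matrix. These at most $nD+1$ bits determine $F$.

Split $[n]$ into at most $N$ intervals of length at most $\lceil n/N\rceil$. Give each worker one interval and the next $D$ files, where these exist. This placement serves all the pairs, and the first worker holds $[D]$.

*Proof of (c).* An exact decomposition has error $0$ under $\mu$, so it suffices to treat error at most $1/4$ under $\mu$. Suppose that some $S\in\mathbf A_{n,d}$ is not in $\overline{\mathbf X}$. Fix the rows of the matrix outside $S$ so that the conditional error is at most $1/4$. The $dD$ vectors $a_{i,l}$ with $i\in S$ remain independent and uniform. The function $F$ is their GIP plus the terms $g_{S'}$ with $S'\ne S$, and each such term omits a row indexed by $S$.

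Every $T\in\mathbf X$ omits some $i\in S$. Since $|T|<D$, it also contains no file of some residue $l$. The vector $a_{i,l}$ occurs only in file $i$ and in the files of residue $l$, so $\zeta_T$ omits it. Lemma 3 with $k=dD$ now gives length at least $m/4^{dD-1}-1$, a contradiction.

Hence $\mathbf A_{n,d}\subseteq\overline{\mathbf X}$. Every placement that serves $\mathbf X$ also serves $\mathbf A_{n,d}$, and the count in the proof of Corollary 1, with $\varphi=1$, gives $\pi^\star_{\mathbf X}\ge n/N^{1/d}$. ∎

## References

[1] J. Maheri, K. K. K. Namboodiri, and P. Elia, "Universal and asymptotically optimal data and task allocation in distributed computing," arXiv:2601.05873, 2026.

[2] A. Yakunin, A. Kupavskii, A. Sushin, and S. Moiseev, "Near-optimal edge partitioning via intersecting families," arXiv:2505.18026, 2025.

[3] L. Babai, A. Gál, P. G. Kimmel, and S. V. Lokam, "Communication complexity of simultaneous messages," *SIAM J. Comput.*, vol. 33, 2003.

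[4] A. Shen, "Decomposition complexity," arXiv:1012.1283, 2010.

[5] L. Babai, N. Nisan, and M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," *J. Comput. Syst. Sci.*, vol. 45, 1992.

[6] I. Kremer, N. Nisan, and D. Ron, "On randomized one-round communication complexity," *Comput. Complexity*, vol. 8, 1999.

[7] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "Information theory methods in communication complexity," in *Proc. IEEE Conf. Computational Complexity*, 2002.

[8] A. Chernikov and H. Towsner, "Hypergraph regularity and higher arity VC-dimension," arXiv:2010.00726, 2020. See also their overview, arXiv:2510.02420, 2025.

[9] F. Y. Kuo, I. H. Sloan, G. W. Wasilkowski, and H. Woźniakowski, "On decompositions of multivariate functions," *Math. Comp.*, vol. 79, 2010.

[10] Y. Ishigami, "A simple regularization of hypergraphs," arXiv:math/0612838, 2006.

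[11] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[12] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. ACM-SIAM SODA*, 2012.

[13] T. Karam, "The interplay between bounded ranks of tensors arising from partitions," arXiv preprint.
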